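# Generalized Linear Bandits in the long run

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zimmert and Szepesvári showed that a generalized linear bandit in dimension $d$ can force regret $T^{(d+1)/(d+3)}$ if the link may be flat. Their example is rebuilt for every horizon, and each copy has only logarithmic regret in the long run. We determine how much of the lower bound survives when the instance is fixed and the horizon grows. We assume a compact arm set, a known non-decreasing Lipschitz link, Gaussian noise and $d\ge2$, and we measure regret almost surely.

For $d\ge4$, one problem with one prior forces every policy to have regret at least $T^{(d+1)^2/(d^2+10d-7)}$ at *every* large horizon. This exponent is optimal. For $d\le3$, and for convex arm sets in any dimension, the corresponding exponent is $1/2$. If the regret only has to be large infinitely often, the optimal exponent is $(d+1)/(d+3)$ for arbitrary arm sets and $(2d+2)/(3d+5)$ for convex ones.

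## 1 Introduction

In a stochastic bandit, a learner repeatedly picks an arm and receives a noisy reward. In a linear bandit the arms are vectors $x\in\mathbb R^d$ with mean reward $\langle x,\theta\rangle$, so that each observation carries information about other arms. A generalized linear bandit (GLB) has mean reward $\mu(\langle x,\theta\rangle)$ for a non-decreasing link $\mu$.

When the slope of $\mu$ is bounded away from zero, regret $\tilde O(\sqrt T)$ is attainable [2]. Zimmert and Szepesvári [1] argue that such guarantees are essentially asymptotic, since their constants can be enormous. For each $T$ they construct a problem with a flat link and regret $\Omega(T^{(d+1)/(d+3)})$. That problem has finitely many arms, so if it is held fixed the regret eventually grows like $\log T$. This leaves open whether flat links only delay the $\sqrt T$ regime or can prevent it altogether.

We show that they can prevent it, and we find by how much. On a fixed instance, define

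$$\overline\alpha=\limsup_{T\to\infty}\frac{\log(1+\mathrm{Reg}(T))}{\log T},\qquad \underline\alpha=\liminf_{T\to\infty}\frac{\log(1+\mathrm{Reg}(T))}{\log T}.$$

For known non-decreasing Lipschitz links and Gaussian noise, the largest values that can be forced are as follows.

| Arm sets | Infinitely often ($\overline\alpha$) | At every large horizon ($\underline\alpha$) |
|---|---|---|
| compact, $d=2,3$ | $\dfrac{d+1}{d+3}$ | $\dfrac12$ |
| compact, $d\ge4$ | $\dfrac{d+1}{d+3}$ | $\dfrac{(d+1)^2}{d^2+10d-7}$ |
| compact and convex, $d\ge2$ | $\dfrac{2d+2}{3d+5}$ | $\dfrac12$ |

Each entry is exact in the following sense.

- There are an arm set, a link and a prior on $\theta$ under which every policy almost surely has at least this exponent.
- For every arm set in the class and every link, some policy almost surely has at most this exponent, whatever $\theta$ is.

So up to dimension three, a learner returns to regret $T^{1/2+o(1)}$ or less infinitely often. In dimension four it can be kept above $T^{25/49}$ forever, and this exponent tends to one as $d$ grows.

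## 2 Problem setting and existing results

Let $d\ge2$ and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. A *problem* consists of a non-empty compact set $\mathcal X\subset\mathbb B$ and a non-decreasing 1-Lipschitz link $\mu:[-1,1]\to\mathbb R$. An *instance* is a problem together with a parameter $\theta\in\mathbb B$. Write $f_\vartheta(x)=\mu(\langle x,\vartheta\rangle)$ and $f=f_\theta$.

A policy knows the problem, may randomize, and runs forever. In round $t$ it plays $X_t\in\mathcal X$ and observes $Y_t=f(X_t)+\eta_t$, with independent standard Gaussian $\eta_t$. Define

$$z_*=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad u(x)=z_*-\langle x,\theta\rangle,\qquad g(u)=\mu(z_*)-\mu(z_*-u).$$

We call $u(x)$ the *depth* of $x$ and $\Delta(x)=g(u(x))$ its *gap*. Note that $0\le g(u)\le u\le2$. The regret is the random variable $\mathrm{Reg}(T)=\sum_{t\le T}\Delta(X_t)$.

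Throughout, $m=(d-1)/2$ and

$$\rho=\max_{0<y\le1}\big((1+m)y-my^2\big),\qquad \alpha_d=\frac{\rho}{1+\rho}.$$

For $d\le3$ this gives $\rho=1$ and $\alpha_d=1/2$. For $d\ge4$ it gives

$$\rho=\frac{(m+1)^2}{4m}>1,\qquad \alpha_d=\frac{(d+1)^2}{d^2+10d-7}>\frac12 .$$

Lower bounds are stated for $\theta$ drawn from a prior. By Fubini's theorem, for each policy they hold at almost every fixed $\theta$. An exceptional set is unavoidable, because a policy can always play the best arm of one particular parameter.

Several later works address the constants criticized in [1].

- For logistic bandits, the smallest slope can be moved to a lower-order term [3], although long initial periods of linear regret can occur [4].
- Flat links can have eluder dimension exponential in $d$ [5].
- On the unit ball, Rajaraman et al. [6] bound the cost of a burn-in period that precedes the $\sqrt T$ regime.
- Zheng et al. [7] obtain sublinear regret under a polynomial lower bound on the increments of $\mu$.
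- Dey et al. [8] find the minimax exponent $2/3$ in a different model, with random arms and an unknown link that need not be monotone.

These results do not determine the long-run exponents in our setting.

The closest work in spirit concerns Lipschitz bandits. Kleinberg [9] and Kleinberg, Slivkins and Upfal [10] nest hard problems at infinitely many scales and obtain lower bounds that hold infinitely often on one instance. Our lower bound $(d+1)/(d+3)$ combines their tree of balls with the sphere packing of [1]. The lower bound $1/2$ is an almost sure version of the linear bandit bound of [11]. Our main contributions are the exponents $\alpha_d$ and $(2d+2)/(3d+5)$, and the upper bounds $1/2$ in the last column. To our knowledge these are new.

## 3 Lower bounds

All our constructions use the following change of measure. It concerns a hidden set $B$ of good arms. Arms outside $B$ may leak information about it, but essentially only in proportion to their gap. All lemmas are proved in the appendix.

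**Lemma 1.** *Let $M,N$ be positive integers, $\epsilon,q>0$ and $R\in(0,\infty]$. Let $f_0$ be a fixed bounded measurable function on $\mathcal X$. Draw the mean reward $f$ and a set $B\subset\mathcal X$ jointly at random, with $\mathbb P(x\in B)\le q$ for every $x$. Suppose that $\Delta\ge\epsilon$ outside $B$, and that for all $x$*

$$(f(x)-f_0(x))^2\le\frac8M\mathbf 1\{x\in B\}+\frac{\Delta(x)}R+\frac1N .$$

*Then for every policy, with probability at least $1-e^5\sqrt{qN/M}$,*

$$\mathrm{Reg}(T)\ge\min\big\{R,\ \epsilon(\min\{T,N\}-M)\big\}\qquad\text{for all }T.$$

### 3.1 Arbitrary arm sets

**Theorem 2.**

*(a) For $d\ge4$ there are a problem and a prior such that every policy almost surely satisfies, for every $p$,*

$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{T^{\alpha_d}\log^pT}=\infty .$$

*(b) For $d\ge2$ there are a problem and a prior such that every policy almost surely has $\overline\alpha\ge(d+1)/(d+3)$.*

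**Corollary 2.1.** *For $d\ge4$, regret $\tilde O(\sqrt T)$ cannot be guaranteed, even if both the constant and an infinite subsequence of horizons may depend on the instance.*

*Proof of Theorem 2.* Take $0\le s_0<s_1<\cdots$ with $s_j-s_{j-1}\ge3$. Put $\epsilon_j=e^{-s_j}$ and $r_j=\sqrt{\epsilon_j}$, so that $r_j\le r_{j-1}/4$.

We build a tree on the unit sphere, with an arbitrary root at level 0. By comparing areas of caps, we can give each node at level $j-1$ exactly

$$K_j=\big\lceil c_d(\epsilon_{j-1}/\epsilon_j)^m\big\rceil$$

children that lie within $r_{j-1}/2$ of it and are pairwise at least $8r_j$ apart. Here $c_d>0$ depends only on $d$. Every infinite branch converges to a point within $r_j$ of its level-$j$ node. Let $\mathcal X$ be the compact set of these limits. Let $\theta$ be the limit of a uniformly random branch, so that $z_*=1$.

If the branches of $x$ and $\theta$ first differ at level $j$, then $6r_j\le|x-\theta|\le2r_{j-1}$. Hence

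$$u(x)=\tfrac12|x-\theta|^2\in[18\epsilon_j,\,2\epsilon_{j-1}].$$

These intervals are disjoint. Let $g=\epsilon_j$ on the $j$-th interval, interpolate linearly between the intervals, and set $g(0)=0$ and $g=\epsilon_1$ beyond $2\epsilon_0$. The link $\mu(z)=-g(1-z)$ is non-decreasing and 1-Lipschitz. An arm that leaves the branch of $\theta$ at level $j$ has gap exactly $\epsilon_j$.

Condition on the level-$(j-1)$ node of $\theta$. This determines $f_0=\min\{f,-\epsilon_j\}$. Let $B$ be the set of arms below the level-$j$ node of $\theta$, so that $|f-f_0|\le\epsilon_j\mathbf 1_B$. Apply Lemma 1 with

$$\epsilon=\epsilon_j,\quad q=1/K_j,\quad R=\infty,\quad M=\lceil\epsilon_j^{-2}\rceil,\quad N=\lceil MK_j/j^4\rceil .$$

For both choices of $(s_j)$ below, $K_j\ge2j^4$ for large $j$. Then $N\ge2M$ and the failure probability is $O(j^{-2})$. By the Borel–Cantelli lemma, almost surely, for all large $j$,

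$$\mathrm{Reg}(T)\ge\frac12\min\Big\{\epsilon_jT,\ \frac{K_j}{j^4\epsilon_j}\Big\}\qquad\text{for all }T\ge4\epsilon_j^{-2}.\tag{1}$$

For (b), take $s_j=3\,(j+1)!$. Then $K_j=\epsilon_j^{-m+o(1)}$. At $T=\lceil\epsilon_j^{-m-2}\rceil$, the right side of (1) is $T^{(m+1)/(m+2)+o(1)}$, and $(m+1)/(m+2)=(d+1)/(d+3)$.

For (a), put $\lambda=2m/(m+1)>1$ and $s_j=A\lambda^j-j^2$, with $A$ so large that all increments are at least 3. Since $(1+m)\lambda-m=\rho\lambda^2$,

$$\log\frac{K_j}{j^4\epsilon_j}\ge(1+m)s_j-ms_{j-1}-O(j)\ge\rho s_{j+1}+(\rho-1)j^2-O(j).\tag{2}$$

Define $T_j$ by $\log T_j=(1+\rho)(s_j+j^{3/2})$, and let $T_j\le T\le T_{j+1}$ with $j$ large. Then $T\ge4\epsilon_j^{-2}$, and

$$\epsilon_jT=T^{\alpha_d}\,\epsilon_jT^{1/(1+\rho)}\ge T^{\alpha_d}e^{j^{3/2}}.$$

Also $\alpha_d\log T\le\rho s_{j+1}+\rho(j+1)^{3/2}$. By (2) and $\rho>1$, the second term in (1) is therefore at least $T^{\alpha_d}e^{j^{3/2}}$ as well. Finally $\log\log T=O(j)$, so $e^{j^{3/2}}$ outgrows every power of $\log T$. □

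Part (a) uses only one level at each horizon. The Bayesian regret of this problem therefore exceeds $T^{\alpha_d}$ for all large $T$ even if the policy is told $T$.

### 3.2 Convex arm sets

On a convex arm set, the learner can play arms where the link has positive slope and estimate the direction of $\theta$ from them. The hidden set must then lie within the remaining estimation error, which lowers the exponent.

**Theorem 3.** *Let $d\ge2$.*

*(a) There are a problem with convex $\mathcal X$ and a prior such that every policy almost surely has $\overline\alpha\ge(2d+2)/(3d+5)$.*

*(b) Let $\mathcal X=\mathbb B$ and $\mu(z)=z$, and let $\theta$ be uniform on a great circle. Then every policy almost surely has $\underline\alpha\ge1/2$.*

*Proof of (a).* **The arms.** Let $n_1$ be a large integer and $n_{j+1}=2^{n_j}$. A *word* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ with letters $\omega_j\in\{0,\dots,n_j-1\}^{d-1}$. Put $a_0=b_0=1$ and

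$$a_j=n_j^{-(d+2)},\qquad b_j=\prod_{i\le j}(20dn_i)^{-1}.$$

Since $|\omega_i|\le dn_i$, for $n_1$ large enough we have, for all $j\ge0$,

$$\sum_{i>j}a_i|\omega_i|\le2d\,n_{j+1}^{-(d+1)}\le\frac{a_j}{10},\qquad\sum_{i>j}b_i|\omega_i|\le\frac{b_j}{10}.\tag{3}$$

Define points and affine functions on $\mathbb R^{d-1}$ by

$$p(\omega)=\sum_ia_i\omega_i,\qquad\bar p_i(\omega)=\sum_{l<i}a_l\omega_l+\frac{a_i\omega_i}2,\qquad\ell_\omega(p)=\sum_ib_i\langle\omega_i,\,p-\bar p_i(\omega)\rangle .$$

We claim that if the words $\omega$ and $\xi$ first differ at position $j$, then at $p=p(\xi)$,

$$\ell_\xi(p)-\ell_\omega(p)\ge a_jb_j/4.\tag{4}$$

Let $\delta=|\xi_j-\omega_j|\ge1$ and $r=\sum_{i>j}a_i\xi_i$. The terms $i<j$ cancel. The terms $i=j$ contribute

$$b_j\big(a_j\delta^2/2+\langle\xi_j-\omega_j,r\rangle\big)\ge a_jb_j(\delta^2/2-\delta/10).$$

For $i>j$, (3) gives $|p-\bar p_i(\xi)|\le a_j/5$ and $|p-\bar p_i(\omega)|\le a_j(\delta+1/5)$. These terms therefore total at most $a_jb_j(\delta+2/5)/10$ in absolute value. Since $\delta^2/2-\delta/5-1/25\ge1/4$, the claim follows.

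Now set

$$x_\omega=\tfrac12\big(\nabla\ell_\omega,\ 1+\ell_\omega(0)\big),\qquad\theta_\xi=\frac{(p(\xi),1)}{2h(\xi)},\qquad h(\xi)=1+\max_\omega\ell_\omega(p(\xi)).$$

By (3), $h(\xi)\in[0.98,1.02]$, and $h(\xi)$ is a $\frac1{10}$-Lipschitz function of $p(\xi)$. It follows that $x_\omega,\theta_\xi\in\mathbb B$ and $|\theta_\xi-\theta_{\xi'}|\le|p(\xi)-p(\xi')|$.

Let $\mathcal X$ be the convex hull of the compact set $\{x_\omega\}$. Let $\theta=\theta_\xi$, where $\xi$ has independent uniform letters. We have $\langle x_\omega,\theta_\xi\rangle=(1+\ell_\omega(p(\xi)))/(4h(\xi))$, so $z_*=1/4$ for every $\xi$. Write $u_\xi$ for the depth under $\theta_\xi$ and put $\epsilon_j=a_jb_j/34$. By (4),

$$u_\xi(x_\omega)\ge2\epsilon_j\quad\text{unless }\omega\text{ and }\xi\text{ share their first }j\text{ letters}.\tag{5}$$

**The link.** Put $g(u)=0$ for $u\le0$, and

$$g(u)=\frac14\sum_{i\ge1}\epsilon_i\min\{u/\epsilon_i,1\}^2\quad\text{for }u>0,\qquad\mu(z)=-g(1/4-z).$$

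Since $\epsilon_{i+1}\le\epsilon_i/2$, almost everywhere $0\le g'(u)=\frac12\sum_{i:\epsilon_i>u}u/\epsilon_i\le1$ for $u>0$. So the link is admissible.

**The information at level $j$.** Condition on $\xi_1,\dots,\xi_{j-1}$ and let $B=\{x:u_\xi(x)<\epsilon_j\}$. Outside $B$ the gap is at least $\epsilon_j/4$.

Fix $x$ and a representation of it as a convex combination of the $x_\omega$. If $x\in B$, then by (5) more than half of the weight lies on words with $\omega_j=\xi_j$. At most one value of $\xi_j$ allows this, so $\mathbb P(x\in B)\le n_j^{-(d-1)}$.

Let $G$ be the part of $g$ with $i<j$. The remainder $g-G$ lies between 0 and $e_j:=\frac14\sum_{i\ge j}\epsilon_i\le\epsilon_j$, and it equals $e_j$ for $u\ge\epsilon_j$. Let $\xi^0=(\xi_1,\dots,\xi_{j-1},0,0,\dots)$ and

$$f_0(x)=-G(u_{\xi^0}(x))-e_j .$$

For $u\ge0$, $\sqrt{G(u)}$ is the Euclidean norm of the vector $(\min\{u,\epsilon_i\}/(2\sqrt{\epsilon_i}))_{i<j}$. It is therefore $\epsilon_{j-1}^{-1/2}$-Lipschitz. Together with (3), this gives

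$$\Big|\sqrt{G(u_\xi(x))}-\sqrt{G(u_{\xi^0}(x))}\Big|\le v:=2d\,\epsilon_{j-1}^{-1/2}n_j^{-(d+1)}.$$

Since $G(u_\xi(x))\le\Delta(x)$, we obtain $|f-f_0|\le\epsilon_j\mathbf 1_B+2v\sqrt\Delta+v^2$. Thus

$$(f-f_0)^2\le3\epsilon_j^2\mathbf 1_B+12v^2\Delta+3v^4 .$$

Take $M=\lceil\epsilon_j^{-2}\rceil$, $N=\lceil Mn_j^{d-1}/j^4\rceil$ and $R=1/(12v^2)$. The factors that come from earlier levels are $n_j^{o(1)}$, so

$$\epsilon_j=n_j^{-(d+3)+o(1)},\qquad v=n_j^{-(d+1)+o(1)},\qquad N=n_j^{3d+5+o(1)}.$$

As $4d+4>3d+5$, we have $3v^4\le1/N$ for large $j$, and Lemma 1 applies. With probability $1-O(j^{-2})$,

$$\mathrm{Reg}(N)\ge\min\{R,\ \epsilon_j(N-M)/4\}=n_j^{2d+2+o(1)}.$$

The Borel–Cantelli lemma completes the proof of (a).

*Proof of (b).* Let $N=2^i$. Split the circle into equal arcs of length between $N^{-1/4}/2$ and $N^{-1/4}$. Condition on the arc containing $\theta$, let $\theta_0$ be its midpoint, and put $f_0=f_{\theta_0}$. We have $\Delta(x)\ge|x-\theta|^2/2$ and

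$$f(x)-f_0(x)=\langle x-\theta,\theta-\theta_0\rangle+\tfrac12|\theta-\theta_0|^2 .$$

Hence $(f-f_0)^2\le4\Delta/\sqrt N+1/N$.

Let $B$ consist of the arms within $b=N^{-1/4}i^{-4}$ of $\theta$. Lemma 1 applies with $q=O(i^{-4})$, $\epsilon=b^2/2$, $M=N/2$ and $R=\sqrt N/4$. It gives $\mathrm{Reg}(N)\ge\sqrt N/(4i^8)$ with probability $1-O(i^{-2})$. The Borel–Cantelli lemma and the monotonicity of the regret finish the proof. □

## 4 Upper bounds

We now show that none of these exponents can be raised.

**Restrictions** We make no assumptions beyond Section 2, except convexity where stated. Constants may depend on $d$ and on the instance. In almost sure bounds they may also depend on the realization. We make no claim of computational efficiency.

**Results**

**Theorem 4.** *For every problem there is a policy such that, for every $\theta$, almost surely*

$$\mathrm{Reg}(T)=O\big(T^{(d+1)/(d+3)}\log^4T\big)\qquad\text{and}\qquad\underline\alpha\le\alpha_d .$$

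**Theorem 5.** *For every convex $\mathcal X$ there is a policy such that, for every link and every $\theta$, almost surely $\overline\alpha\le(2d+2)/(3d+5)$.*

**Theorem 6.** *For every convex $\mathcal X$ there is a policy such that, for every link and every $\theta$, almost surely $\underline\alpha\le1/2$.*

The policies in Theorems 5 and 6 are different from each other. Neither needs to know the link.

**Proofs**

### Step 1: a regret bound in terms of the shape of the link

We use optimism with least squares confidence sets, as in [12]. Write $\|\varphi\|_t^2=\sum_{s<t}\varphi(X_s)^2$. Let $\hat\theta_t$ minimize $\sum_{s<t}(Y_s-f_\vartheta(X_s))^2$ over $\vartheta\in\mathbb B$, and put

$$\mathcal C_t=\{\vartheta\in\mathbb B:\|f_\vartheta-f_{\hat\theta_t}\|_t\le\log t\},\qquad(X_t,\theta_t)\in\operatorname*{arg\,max}_{(x,\vartheta)\in\mathcal X\times\mathcal C_t}\langle x,\vartheta\rangle .$$

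**Lemma 7.** *Almost surely there is $t_0$ such that $\theta\in\mathcal C_t$ for all $t\ge t_0$.*

The next lemma is a sequential form of the polytope approximation argument of Dudley [13] and Bronshtein and Ivanov [14]. Its change of basis is that of barycentric spanners [15].

**Lemma 8.** *Let $0<a\le\min\{b,2\}$. Let $(x_t,\vartheta_t)_{t\le n}$ be pairs in $\mathbb B\times\mathbb B$ such that, for all $s,s'<t$,*

$$\langle x_t-x_s,\vartheta_t\rangle\ge a,\qquad\langle x_s-x_t,\vartheta_s\rangle\ge0,\qquad|\langle x_s-x_{s'},\vartheta_t\rangle|\le b .$$

*Then $n\le C_d(b/a)^m\log(4/a)$.*

Let $w(\gamma)=\inf\{u\in[0,1+z_*]:g(u)\ge\gamma\}$, with $\inf\emptyset=2$. For $i\in\mathbb Z$ and $k\ge0$, put

$$L_i=\log_2\frac2{w(2^{-i})},\qquad E_k=\max_{-1\le i\le k}\big\{i+m(L_{i+1}-L_{i-2})\big\}.$$

Since $\min\{\gamma,2\}\le w(\gamma)\le2$,

$$(L_i)\text{ is non-decreasing}\qquad\text{and}\qquad0\le L_i\le\max\{i+1,0\}.\tag{6}$$

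We claim that almost surely, for all $T\ge2$ and all integers $0\le k\le\log_2T$,

$$\mathrm{Reg}(T)\le2t_0+2^{-k}T+C\,2^{E_k}\log^4T.\tag{7}$$

For $t_0\le t\le T$, Lemma 7 gives $\langle X_t,\theta_t\rangle\ge z_*$ and $\|f_{\theta_t}-f\|_t\le2\log T$. Fix $\gamma=2^{-i}$ with $-1\le i\le k$, and consider the rounds in $[t_0,T]$ whose gap lies in $[\gamma,2\gamma)$.

Join two such rounds $s<t$ by an edge if $|f_{\theta_t}(X_s)-f(X_s)|>\gamma/2$. Each round has at most $16\gamma^{-2}\log^2T$ earlier neighbours. Greedy colouring therefore splits these rounds into $O(\gamma^{-2}\log^2T)$ classes without internal edges.

If $s<t$ lie in one class, then $\gamma/2\le\mu(z_*)-f_{\theta_t}(X_s)<4\gamma$. Consequently

$$z_*-w(4\gamma)\le\langle X_s,\theta_t\rangle\le z_*-w(\gamma/2).$$

Moreover, $X_s$ maximizes $\langle\cdot,\theta_s\rangle$ over $\mathcal X$. So Lemma 8 applies with $a=w(\gamma/2)\ge1/(2T)$ and $b=w(4\gamma)$. Each class has $O(2^{m(L_{i+1}-L_{i-2})}\log T)$ members.

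These rounds thus contribute $O(2^{E_k}\log^3T)$ to the regret. Summing over $i$, and adding the rounds before $t_0$ and those with gap below $2^{-k}$, proves (7).

### Step 2: a link cannot be very hard at all scales

A hard scale is a large increment of $(L_i)$. By (6), the increments have a limited total, which the hard scales must share.

**Lemma 9.** *Every sequence satisfying (6) has $\liminf_{k\to\infty}E_k/k\le\rho$.*

*Proof of Theorem 4.* By (6), $E_k\le(1+m)k+2m$. Taking $k=\lfloor(\log_2T)/(m+2)\rfloor$ in (7) proves the first claim.

By Lemma 9, $E_k\le(\rho+o(1))k$ along an infinite sequence of $k$. At $T=\lceil2^{(1+\rho)k}\rceil$, (7) gives $\mathrm{Reg}(T)\le2^{(\rho+o(1))k}=T^{\alpha_d+o(1)}$. □

### Step 3: estimating a direction on a convex set

From now on $\mathcal X$ is convex, of dimension $d'\le d$. We may assume that $f$ is not constant on $\mathcal X$, since otherwise there is no regret. Let $H=\max_{\mathcal X}u$, and fix $H_0<H$ with $g(H_0)>0$. These two numbers appear only in the analysis.

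Let $S\subset\mathcal X$ be compact and convex, of dimension $d'$, and suppose that it contains an arm of depth zero. By John's theorem there are a point $\bar x$ and a $d\times d'$ matrix $A$ of rank $d'$ with

$$\{\bar x+Ay:|y|\le1\}\subset S\subset\{\bar x+Ay:|y|\le d'\}.$$

Put $h=u(\bar x)$, $\phi=A^\top\theta\ne0$ and $\nu=\phi/|\phi|$. The two inclusions imply

$$h/d'\le|\phi|\le\min\{h,H-h\},\qquad\max_Su\le(d'+1)h.\tag{8}$$

A *probe of $S$ at scale $\tau\in(0,1]$* takes three rounds. Draw independently $Z$ uniform on $\mathcal X$, $s$ uniform on $[0,\tau]$ and $U$ uniform on the unit sphere of $\mathbb R^{d'}$. Play the arms

$$X^\pm=(1-s)(\bar x\pm AU)+sZ\qquad\text{and}\qquad\bar x,$$

and call the rewards $Y^\pm$ and $Y^0$. The probe returns the *vector* $D=(Y^+-Y^-)U$ and the *cost* $2Y^0-Y^+-Y^-$.

The vector is a spherical gradient estimate as in [16]. It recovers a direction without knowledge of the link, by the principle behind Brillinger's estimator [17].

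**Lemma 10.** *We have $\mathbb ED=\Lambda_\tau\nu$ with $0\le\Lambda_\tau\le2$. The following hold with constants $c>0$ that do not depend on $S$.*

*(i) For each $h_0>0$ there is $c$ such that $\Lambda_1\ge c$ whenever $h\ge h_0$.*

*(ii) There is $c$ such that, whenever $2h\le\sigma\le H_0$ and $\sigma/H_0\le\tau\le2\sigma/H_0$,*

$$\Lambda_\tau\ge c\,h\,\frac{g(\sigma)-g(2h)}\sigma .$$

*Proof of Theorem 5.* First fix a large horizon $T$. Put

$$\beta=\frac{2d+2}{3d+5},\qquad n=\lceil T^\beta\rceil,\qquad a=T^{\beta-1},\qquad b=\frac{\log T}{\sqrt n}.$$

Make $n$ probes of $S=\mathcal X$ at scale 1. Let $\bar D$ be the average of their vectors, and let $\hat\vartheta$ be the unit vector in the direction of $A(A^\top A)^{-1}\bar D$.

Let $\bar\theta$ be the normalized projection of $\theta$ on the range of $A$. By Lemma 10(i), the mean of $A(A^\top A)^{-1}\bar D$ is a fixed positive multiple of $\bar\theta$. The coordinates of $D$ are sub-Gaussian. So for large $T$, with probability at least $1-1/T$,

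$$\bar\theta\in V:=\{\vartheta\in\mathbb B:|\vartheta-\hat\vartheta|\le b\}.$$

Build a list of arms, starting with a maximizer of $\langle\cdot,\hat\vartheta\rangle$. As long as some $\vartheta\in V$ has a maximum over $\mathcal X$ that exceeds its maximum over the list by more than $a$, add a maximizer for that $\vartheta$.

Each listed arm is optimal for some element of $V$. Hence any two listed arms differ by at most $4b$ under any $\vartheta\in V$. By Lemma 8, the list stops at a size

$$K=O\big((b/a)^m\log T\big)=\tilde O\big(T^{(d-1)/(3d+5)}\big).$$

If $\bar\theta\in V$, some listed arm has depth, and therefore gap, at most $a$.

For the remaining rounds, run UCB on the list. With gaps at most 2, its expected regret against the best listed arm is at most $8\sqrt{KT\log T}+6K$ [18, Theorem 7.2]. The total expected regret is

$$O\big(n+aT+\sqrt{KT\log T}\big)=\tilde O(T^\beta).$$

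Restarting with horizons $2,4,8,\dots$ gives one policy with $\mathbb E\,\mathrm{Reg}(T)=\tilde O(T^\beta)$ for all $T$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $\overline\alpha\le\beta$ almost surely. □

**Remark 1.** On the unit ball, the arm $\hat\vartheta$ has gap at most $b^2/2$ when $\bar\theta\in V$. Taking $n=\lceil\sqrt T\rceil$ and committing to $\hat\vartheta$ gives $\overline\alpha\le1/2$ for every fixed link. So the body in Theorem 3(a) cannot be replaced by the ball.

### Step 4: a cutting procedure with a budget

For a horizon $n$, the following procedure runs in at most $\lceil\log^2n\rceil$ stages, starting from $S=\mathcal X$. Its cuts follow the method of inscribed ellipsoids [19]. At the start of a stage, all scales $\tau=2^{-l}\in[1/n,1]$ are active and all sums are reset.

1. Cycle through the active scales, making one probe of $S$ at each.
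2. Deactivate a scale when the sum of its costs exceeds $\sqrt n\log^3n$. If no scale is active, play $\bar x$ until the horizon.
3. End the stage as soon as, at some scale, the sum of the $N$ vectors collected so far has norm at least $\sqrt N\log n$. Let $\hat\nu$ be the direction of this sum. Remove from $S$ all points $\bar x+Ay$ with $\langle y,\hat\nu\rangle<-1/2$.

After the last stage, play any point of $S$.

**Proposition 11.** *For every instance with convex $\mathcal X$ there are constants $C,n_0$ and a set $\mathcal G\subset(0,1)$ accumulating at zero with the following property. For $\varepsilon\in\mathcal G$ and $n\ge\max\{n_0,\varepsilon^{-2}\}$, with probability at least $1-1/n$, the procedure has regret at most*

$$\varepsilon n+C\sqrt n\log^6n .$$

*Proof.* **The set $\mathcal G$.** For $0<\gamma\le g(H_0)$, let

$$Q(\gamma)=\min\{\sigma^2/g(\sigma):0<\sigma\le H_0,\ g(\sigma)\ge\gamma\}.$$

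This function is non-decreasing, and $Q(\gamma)\ge\gamma$ because $g(\sigma)\le\sigma$. There are a constant $C_0$ and arbitrarily small $\varepsilon$ with

$$Q(\gamma)/\gamma\le C_0\,Q(\varepsilon)/\varepsilon\qquad\text{for all }\gamma\in[\varepsilon,g(H_0)].\tag{9}$$

Indeed, if $Q(\gamma)/\gamma$ is bounded, then every $\varepsilon$ works. Otherwise, choose $\varepsilon\in[\gamma_1,g(H_0)]$ at which the ratio is at least half its supremum over that interval, and let $\gamma_1\to0$. Let $\mathcal G$ be the set of $\varepsilon<\min\{1,g(H_0)\}$ satisfying (9).

**The good event.** Given the past at the start of a stage, the probes at each scale are i.i.d. Sub-Gaussian concentration and a union bound give an event of probability at least $1-1/n$ on which the following holds. In every stage, at every scale and for every number $N\le n$ of probes, both the noise in the summed cost and the deviation of the summed vector from its mean are at most $C\sqrt{N\log n}$. We work on this event, with $n$ large.

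**The cuts.** At the end of a stage, $|\hat\nu-\nu|\le2C/\sqrt{\log n}\le1/(2d')$. Every removed point therefore has $\langle y,\nu\rangle<0$, so its depth exceeds $h$. In particular, an arm $x_*$ of depth zero is never removed.

Each cut keeps half of the inner ellipsoid and removes a fixed cap of it. So $S$ keeps its dimension and loses at least a fixed fraction of its volume.

If every stage had $h>1/n$, then $S$ would always contain $x_*+(\mathcal X-x_*)/(2n)$, whose relative volume is $(2n)^{-d'}$. This is impossible after $\lceil\log^2n\rceil$ cuts. By (8), the rounds after the last stage therefore contribute at most $d'+1$ to the regret.

**The regret of a stage.** The regret of a probe equals its noiseless cost plus $3g(h)$. By rule 2, a stage of $\ell$ rounds has regret at most

$$g(h)\,\ell+O(\sqrt n\log^4n).$$

Over all stages with $g(h)\le\varepsilon$, the first term sums to at most $\varepsilon n$. It remains to show that $g(h)\ell=O(\sqrt n\log^3n)$ when $g(h)>\varepsilon$.

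A scale $\tau$ with $\Lambda_\tau>0$ that stays active ends the stage within

$$N_\tau=\lceil4\Lambda_\tau^{-2}\log^2n\rceil$$

probes, and then $\ell=O(N_\tau\log n)$. Put $h_0=g(H_0)/4$.

If $h\ge h_0$, then $N_1=O(\log^2n)$ by Lemma 10(i). Scale 1 cannot exhaust its budget in so few probes, so $\ell=O(\log^3n)$.

If $h<h_0$, put $\gamma=g(2h)$. Then $2h\le H_0$ and $\varepsilon<\gamma\le g(H_0)/2$. Let $\sigma$ attain $Q(2\gamma)$, so that $\sigma>2h$ and $g(\sigma)-g(2h)\ge g(\sigma)/2$.

Let $\tau$ be the smallest power of two that is at least $\sigma/H_0$. It is one of the scales, since $1\ge\tau\ge h>\varepsilon\ge1/n$. By Lemma 10(ii),

$$N_\tau\,g(\sigma)=O\big(h^{-2}Q(2\gamma)\log^2n\big).$$

The definition of $Q$ gives $4h^2/\gamma\ge Q(\gamma)\ge Q(\varepsilon)$, while (9) gives $Q(2\gamma)\le2C_0\gamma\,Q(\varepsilon)/\varepsilon$. Hence $h^{-2}Q(2\gamma)\le8C_0/\varepsilon\le8C_0\sqrt n$, and

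$$N_\tau\,g(\sigma)=O(\sqrt n\log^2n).\tag{10}$$

By the choice of $\sigma$, we have $g(\sigma')\le(\sigma'/\sigma)^2g(\sigma)$ for $\sigma'\in[\sigma,H_0]$. With an extra factor $2/g(H_0)$, this extends to $\sigma'\in[\sigma,H]$. The arms played at scale $\tau$ have depth at most $2h+\tau H=O(\sigma)$, so their gaps are $O(g(\sigma))$.

By (10), scale $\tau$ therefore stays active during its first $N_\tau$ probes. Since $g(h)\le g(\sigma)$, (10) also gives $g(h)\ell=O(\sqrt n\log^3n)$. □

The set $\mathcal G$ is unknown and may be sparse, so the policy chooses its horizons at random.

*Proof of Theorem 6.* Draw a Poisson process of rate one on $[0,\infty)$. Keep the points that have no other point in the preceding unit interval, and call them $y_1<y_2<\cdots$. Run the procedure afresh with horizons $n_i=\lceil\exp(e^{y_i})\rceil$.

Since $y_{i+1}\ge y_i+1$, we have $\sum_{l<i}n_l=O(\sqrt{n_i})$ and $\sum_i1/n_i<\infty$. Almost surely, the good event in Proposition 11 holds in all but finitely many runs.

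Fix $\delta\in(0,1)$. Choose $\varepsilon_l\in\mathcal G$ such that the numbers $t_l=\log\log\varepsilon_l^{-2}$ exceed 1 and increase in steps larger than 2. Consider the events that the process has no point in $[t_l-1,t_l]$ and some point in $(t_l,t_l+\delta]$. They are independent and have the same positive probability, so almost surely infinitely many occur.

Each such event yields a run whose horizon satisfies $\varepsilon_l^{-2}\le n\le1+\varepsilon_l^{-2e^\delta}$. At the end of that run, $T\ge n$ and

$$\mathrm{Reg}(T)\le\varepsilon_ln+O(\sqrt n\log^6n)=O\big(n^{1-e^{-\delta}/2}\big).$$

Let $\delta\to0$ along a sequence. □

## 5 Discussion

Theorems 2 to 6 establish every entry of the table. The exponent of [1] can be forced on a fixed instance, but only infinitely often, and only on non-convex arm sets. A problem that is hard at every horizon must share the flatness of its link among successive scales. The best way to share it gives $\alpha_d$, which exceeds $1/2$ exactly when $d\ge4$.

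Our results leave three questions open.

- Can a single policy attain both exponents for convex arm sets?
- Does Theorem 6 hold for the expected regret? Our good horizons are random, so the proof gives only the almost sure statement.
- Is $\alpha_d$ attainable on arbitrary arm sets when the link is unknown?

## 6 Appendix

### Proof of Lemma 1

Fix $(f,B)$. Let $\mathbb P_f$ and $\mathbb P_0$ be the laws of the interaction under the mean rewards $f$ and $f_0$. Under both laws, compute the regret with the gaps of $f$. Let $\tau$ be the time of the $M$-th play in $B$, and let

$$F=\{\tau\le N,\ \mathrm{Reg}(\tau)\le R\}.$$

By monotonicity it suffices to consider $T\le N$. If the conclusion fails at such a $T$, then $B$ has been played more than $M$ times and $\mathrm{Reg}(T)<R$. So $F$ occurs.

Put $\delta_t=f(X_t)-f_0(X_t)$ and $W=\sum_{t\le\tau\wedge N}\delta_t^2$. On $F$, the hypothesis gives $W\le10$. The likelihood ratio at time $\tau\wedge N$ is

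$$\mathcal L=\exp\Big(\sum_{t\le\tau\wedge N}\delta_t\big(Y_t-f_0(X_t)\big)-W/2\Big).$$

The variable $\mathcal L^2e^{-W}$ is the stopped exponential martingale with coefficients $2\delta_t$, so it has $\mathbb P_0$-mean one. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb P_f(F)=\mathbb E_0[\mathcal L\mathbf 1_F]\le e^5\sqrt{\mathbb P_0(F)},\qquad\mathbb P_0(F)\le\frac1M\sum_{t\le N}\mathbb P_0(X_t\in B).$$

The law $\mathbb P_0$ does not depend on $(f,B)$. So the last bound averages to at most $qN/M$, and Jensen's inequality finishes the proof. □

### Proof of Lemma 7

This is the standard argument of [12]. For $\vartheta\in\mathbb B$, let $\delta_s=f_\vartheta(X_s)-f(X_s)$. The variable $\exp\sum_{s<t}(\delta_s\eta_s/2-\delta_s^2/8)$ has mean one.

Take a $t^{-2}$-net of $\mathbb B$ with at most $(3t^2)^d$ points. By Markov's inequality and a union bound, with probability at least $1-t^{-2}$ every net point satisfies

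$$2\sum_{s<t}\delta_s\eta_s\le\frac12\sum_{s<t}\delta_s^2+O(\log t).$$

Almost surely this holds for all large $t$, and $\sum_{s<t}|\eta_s|=O(t)$. Since $\mu$ is Lipschitz, the inequality then extends to all $\vartheta\in\mathbb B$.

At $\vartheta=\hat\theta_t$, the least squares property gives $\sum\delta_s^2\le2\sum\delta_s\eta_s$. Hence $\|f_{\hat\theta_t}-f\|_t^2=O(\log t)$, which is eventually below $\log^2t$. □

### Proof of Lemma 8

Let $e_1,\dots,e_d$ be the standard basis. Let $P_t$ be the largest absolute determinant of $d$ vectors from

$$\{ae_1,\dots,ae_d\}\cup\{x_s-x_1:s\le t\}.$$

The sequence $(P_t)$ is non-decreasing and lies in $[a^d,2^d]$. So the indices split into at most $1+d\log_2(2/a)$ consecutive blocks, on each of which $P_t$ varies by a factor of at most 2.

Consider a block with first index $k$, and let $A$ be a matrix whose columns attain $P_k$. For the indices $t>k$ of the block, put

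$$y_t=A^{-1}(x_t-x_1),\qquad\nu_t=A^\top\vartheta_t/|A^\top\vartheta_t|.$$

Cramer's rule gives $y_t\in[-2,2]^d$. The first hypothesis gives $\vartheta_t\ne0$. The third hypothesis and $a\le b$ give $|A^\top\vartheta_t|\le b\sqrt d$. So for $k<s<t$ in the block,

$$\langle y_t-y_s,\nu_t\rangle\ge\kappa:=\frac a{b\sqrt d},\qquad\langle y_s-y_t,\nu_s\rangle\ge0 .$$

Choose $r_t\ge1$ such that $z_t=y_t+r_t\nu_t$ has norm $2\sqrt d+1$. The inequality $|v+v'|^2\ge4\langle v,v'\rangle$ yields

$$|z_t-z_s|^2\ge4\langle y_t-y_s,\ r_t\nu_t-r_s\nu_s\rangle\ge4\kappa .$$

A sphere of this radius contains at most $C_d\kappa^{-(d-1)/2}$ points with this separation. Summing over the blocks proves the lemma. □

### Proof of Lemma 9

Suppose that $E_k\ge\sigma k$ for all $k\ge k_0$, where $\sigma>\rho$ and $k_0\ge0$. Put $J_i=L_{i+1}-L_{i-2}$. On the integers $i\ge-1$, draw an edge $i\to i'$ if

$$i'\ge i+3\qquad\text{and}\qquad\sigma(i'-3)\le i+mJ_i .$$

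Every $i'\ge k_0+3$ has a predecessor, namely an index attaining $E_{i'-3}$. So every large integer can be reached from the finite set $\{-1,\dots,k_0+2\}$. Each vertex has finitely many successors, and König's lemma gives an infinite path $i_1\to i_2\to\cdots$.

Consecutive indices on the path differ by at least 3. By (6),

$$\sum_{l\le j}J_{i_l}\le L_{i_j+1}\le i_j+2 .$$

Put $U_j=i_1+\dots+i_j$. Summing the edge inequalities over $l\le j$ gives

$$\sigma U_{j+1}\le U_j+m(U_j-U_{j-1})+O(j).$$

Since $i_j\to\infty$, we have $j=o(U_j)$, and $r_j=U_j/U_{j-1}\ge1$ for large $j$. Dividing by $U_j$ gives

$$\sigma r_{j+1}\le1+m-m/r_j+o(1).$$

Thus $r=\limsup r_j$ lies in $[1,\infty)$ and satisfies $\sigma r\le1+m-m/r$. With $y=1/r$, this reads $\sigma\le(1+m)y-my^2\le\rho$, a contradiction. □

### Proof of Lemma 10

Let $\zeta=u(Z)$, whose law has support $[0,H]$. The depths of $X^\pm$ are $(1-s)(h\mp\langle U,\phi\rangle)+s\zeta$. They depend on $U$ only through $\langle U,\nu\rangle$, so by symmetry $\mathbb ED$ is a multiple of $\nu$. With $W=|\langle U,\nu\rangle|$ and $\delta=|\phi|W\le h$, the coefficient is

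$$\Lambda_\tau=\mathbb E\Big[W\Big(g\big((1-s)(h+\delta)+s\zeta\big)-g\big((1-s)(h-\delta)+s\zeta\big)\Big)\Big].\tag{11}$$

The integrand lies in $[0,2]$.

(i) By (11), $\Lambda_1$ is a continuous function of $(h,|\phi|)$. By (8), this pair lies in the compact set defined by $h\ge h_0$ and $h/d'\le|\phi|\le\min\{h,H-h\}$. It therefore suffices to prove positivity at each point of that set.

Since $g$ is not constant on $[0,H]$, there is $y_0\in(0,H)$ at which it is not locally constant. Choose $s<1$ close to 1 and $\zeta\in(0,H)$ with $(1-s)h+s\zeta=y_0$, and take $W=1$. The integrand is continuous, and it is positive at this point of the support. Hence $\Lambda_1>0$.

(ii) Restrict (11) to the event $\zeta\ge(H+H_0)/2$, which has a fixed probability $p_0>0$. A point $y\in[2h,\sigma]$ lies between the two arguments of $g$ exactly when

$$\frac{y-h-\delta}{\zeta-h-\delta}\le s\le\frac{y-h+\delta}{\zeta-h+\delta}.$$

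This interval is contained in $[0,y/\zeta]\subset[0,\tau]$. Its length is

$$\frac{2\delta(\zeta-y)}{(\zeta-h)^2-\delta^2}\ge\frac{\delta(H-H_0)}4 .$$

Write the difference in (11) as an integral of $g'\ge0$ and apply Fubini's theorem. Since $\mathbb EW^2=1/d'$,

$$\Lambda_\tau\ge\frac{p_0(H-H_0)}{4d'}\cdot\frac{|\phi|}\tau\,\big(g(\sigma)-g(2h)\big).$$

The claim follows from $|\phi|\ge h/d'$ and $\tau\le2\sigma/H_0$. □
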